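# SATURATION OF MODULUS-TYPE ITERATION METHODS FOR NONNEGATIVE IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence factor obtained by Zheng, Hayami and Yin for the modulus iteration tends to one when an ill-posed problem is discretized more and more finely. We determine how much of this loss can be recovered from the smoothness of the solution. The iteration is started from zero, with a fixed parameter and no penalty term, on a periodic deblurring problem in one or two dimensions. If the singular value at frequency $j$ is of order $(1+|j|)^{-p}$, $p>3/2$, there is a strictly positive trigonometric polynomial for which the error after $k$ steps has exact order $k^{-3/(4p)}$. With noise of norm at most $\delta$, its worst-case error under optimal stopping has exact order $\delta^{3/(2p+3)}$. Matching upper bounds hold for every strictly positive $C^2$ image. For Gaussian blur the corresponding example has orders $(\log k)^{-3/4}$ and $(\log(1/\delta))^{-3/4}$, although the unconstrained iteration converges geometrically. The same results hold for the projected gradient method with constant step size. For the modulus iteration with polynomially decaying singular values, a saturation theorem is also proved for images which vanish on part of the domain.

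**Key words.** least squares problems, nonnegative constraints, modulus method, projected Landweber method, image restoration, saturation

**AMS subject classifications.** 65F22, 65J20, 65F10, 41A40

## 1. Introduction

Let $A$ be a blurring operator, $x^*\ge0$ an image, and $b$ an observation with $\|b-Ax^*\|\le\delta$. The image is commonly restored from the nonnegative constrained least squares (NNLS) problem

$$\min_x\|Ax-b\|\quad\text{subject to}\quad x\ge0. \tag{1.1}$$

For NNLS problems, Zheng, Hayami and Yin [14] proposed the modulus iteration

$$(\omega I+A^*A)z^{k+1}=(\omega I-A^*A)|z^k|+A^*b,\qquad x^k=z^k+|z^k|, \tag{1.2}$$

which belongs to the family of modulus-based methods of Bai [1]. They proved that it converges for matrices of full column rank, with factor $(\kappa(A)-1)/(\kappa(A)+1)$ at the best $\omega$. In image restoration $\kappa(A)$ grows without bound as the grid is refined. In [14, Section 5.4] and in [2], the method is applied after adding a Tikhonov penalty $\alpha\|x\|^2$.

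Without constraints, such a penalty is unnecessary. Stationary iterations of Landweber type converge at a rate governed by the smoothness of $x^*$. If $x^*$ satisfies the source condition $x^*\in\operatorname{range}((A^*A)^\nu)$, the error for exact data is $O(k^{-\nu})$, and early stopping gives $O(\delta^{2\nu/(2\nu+1)})$, for every $\nu>0$. Tikhonov regularization, in contrast, saturates at $\delta^{2/3}$; see [7]. It is therefore natural to ask whether the convergence theorem of [14] can be improved in the same way.

For constrained problems, rates under source conditions are known for Tikhonov regularization, by Neubauer [11], and for a dual gradient method, by Jin [9]. Less is known for methods which feed the constrained iterate back into the next step. Eicke [6] studied the projected Landweber method and proved its weak convergence, and Piana and Bertero [12] investigated its preconditioned form. For general convex constraints norm convergence can fail, by the example of Hundal [8]; see also Bauschke and Tung [3]. These examples use specially constructed convex sets, and do not determine the rate for a given blur, the constraint $x\ge0$ and a smooth image. We are not aware of an earlier sharp rate in that setting.

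In this paper we show that the modulus iteration saturates at Sobolev smoothness $3/2$. When an iterate crosses zero transversally, its modulus has a jump in the first derivative. All later corrections are smooth, and the jump has to be resolved as though it were a feature of the image. For periodic blurs in dimension one or two whose singular values satisfy (2.1) below, with a fixed parameter and initial function zero, we prove the following.

- For every such blur and every $\omega>0$, there is a strictly positive trigonometric polynomial which is restored at exactly the rate belonging to smoothness $3/2$, even under optimal stopping (Theorem 3.2). Such an image satisfies the source condition for every $\nu$.
- If the singular values decay polynomially, or the dimension is one, every strictly positive $C^2$ image is restored at least at this rate. The rate is exact as soon as one iterate has a regular zero (Theorem 4.2).
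- For polynomial decay and exact data, one regular zero at a point where the image is positive and locally $C^1$ excludes any faster rate, even if the image vanishes elsewhere (Theorem 4.3).

The example and the upper bounds also hold for the projected Landweber method.

Several ingredients are classical. The exponent $3/2$ is the threshold for boundedness of $f\mapsto|f|$ on the Sobolev spaces $H^s$, by Bourdaud and Meyer [4]. Lemma 2.1(i) is a form of Kato's inequality and is close to results of Savaré [13]. The first step of Theorem 3.2 uses Korovkin's argument on positive approximation operators [10], and the last step of Theorem 4.3 is a Bernstein-type inverse estimate [5].

Section 2 fixes the setting and collects the basic estimates. Section 3 contains the lower bound, and Section 4 the convergence analysis for general images. Section 5 compares the rates with those of other methods, and Section 6 gives concluding remarks.

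## 2. Modulus Iterative Methods for Image Restoration

Let $Q=(\mathbf R/2\pi\mathbf Z)^d$, $d\in\{1,2\}$, with normalized Lebesgue measure. All functions are real, $\|\cdot\|$ is the norm of $L^2(Q)$, and $\widehat f(j)$, $j\in\mathbf Z^d$, are the Fourier coefficients. The relation $\asymp$ denotes two-sided bounds with positive constants. The constants $c,C$ may depend on $A$, on the iteration parameter and on $x^*$, but not on iteration indices, frequencies or the noise level.

The blur is a real convolution operator, $\widehat{Af}(j)=a_j\widehat f(j)$. Throughout, we assume that $|a_j|\asymp\varphi(|j|)$, where

$$\text{(F)}\quad\varphi(r)=(1+r)^{-p},\ \ p>\tfrac32,\qquad\text{or}\qquad\text{(S)}\quad\varphi(r)=e^{-\tau r^\gamma},\ \ \tau,\gamma>0. \tag{2.1}$$

Case (F) is finitely smoothing. Case (S) is severely ill-posed, and $\gamma=2$ gives Gaussian blur.

The modulus method and the projected gradient method can be written in a common form.

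**Algorithm 2.1. Modulus and Projected Gradient Iterations**

1. For the modulus method (Mod), choose $\omega>0$ and set $R=2(\omega I+A^*A)^{-1}A^*$, $\theta=2$. For the projected gradient method (PG), choose $0<\beta<2/\|A\|^2$ and set $R=\beta A^*$, $\theta=1$.
2. Set $u^0=v^0=x^0=0$.
3. For $k=0,1,2,\ldots$
4. $\quad$ Compute $g^k=R(b-Au^k)$ and $v^{k+1}=u^k+g^k$.
5. $\quad$ Compute $\xi^{k+1}=\theta\max(-v^{k+1},0)$ and $u^{k+1}=v^{k+1}+\xi^{k+1}$.
6. $\quad$ Set $x^{k+1}=\max(v^{k+1},0)$.
7. Endfor

Mod is (1.2) with exact inner solves, $v^k=2z^k$ and $u^k=2|z^k|$. PG is the projected Landweber method, with $u^k=x^k$.

The operator $T=I-RA$ multiplies $\widehat f(j)$ by a real number $\mu_j=\mu_{-j}$, equal to $(\omega-|a_j|^2)/(\omega+|a_j|^2)$ for Mod and to $1-\beta|a_j|^2$ for PG. In both cases

$$|\mu_j|<1,\qquad 1-\mu_j\asymp1-|\mu_j|\asymp\varphi(|j|)^2. \tag{2.2}$$

By (2.1) and $d\le2$, the operator $I-T$ is bounded from $L^2$ to $C^2$ and from $L^1$ to $L^\infty$. For exact data $b=Ax^*$, the error $e^k=u^k-x^*$ satisfies

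$$g^k=-(I-T)e^k,\qquad v^{k+1}-x^*=Te^k,\qquad e^{k+1}=Te^k+\xi^{k+1}. \tag{2.3}$$

Unless the data are displayed, as in $x^k(b)$, all iterates refer to exact data.

Let $X$ be the space of Lipschitz functions whose distributional Laplacian is a finite measure. With $\|\cdot\|_M$ the total variation norm, set

$$\|f\|_X=\|f\|_\infty+\|\nabla f\|_\infty+\|\Delta f\|_M,$$

$$\|f\|_W=\sum_j|\widehat f(j)|,\qquad E_n(f)=\Big(\sum_{|j|>n}|\widehat f(j)|^2\Big)^{1/2}.$$

Note that $\|T^lf\|_\infty\le\|f\|_W$ for all $l\ge0$.

A continuous function has a *crease* in an open set $U$ if, for some coordinate direction, a set of positive measure of lines in that direction each contain a point of $U$ where the two one-sided derivatives along the line exist, are finite and differ. For $d=1$ this means one such point. A *regular zero* of $f$ is a point near which $f$ is $C^1$ and at which $f=0$ and $\nabla f\ne0$.

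**Lemma 2.1.** *The following statements hold.*

(i) *If $f\in X$, then $\||f|\|_X\le2\|f\|_X$.*

(ii) *If $f\in X$, then $E_n(f)\le Cn^{-3/2}\|f\|_X$ for $n\ge1$, and $\|f\|_W\le C\|f\|^{1/3}\|f\|_X^{2/3}$.*

(iii) *If $E_n(f)=O(n^{-3/2})$, then*

$$\sum_{|j|\le n}(1+|j|)^4|\widehat f(j)|^2=O(n). \tag{2.4}$$

*If in addition $f$ has a crease, then $E_n(f)\asymp n^{-3/2}$.*

*Proof.* See Appendix A. ∎

Since $g^k\in C^2$, part (i) shows that $u^k,v^k,\xi^k\in X$ for every $k$. The next lemma shows that the modulus transformation never removes a crease.

**Lemma 2.2.** *If $v^{k_0}$ has a regular zero $t_0$, then $u^{k_0}$ has a crease in every neighborhood of $t_0$. For Mod, so does $u^k$ for every $k\ge k_0$.*

*Proof.* Choose a coordinate direction in which the derivative of $v^{k_0}$ at $t_0$ is nonzero. Every line in this direction passing sufficiently close to $t_0$ contains a simple zero of $v^{k_0}$ near $t_0$. This gives the first assertion.

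Now let $f$ be continuous, with one-sided derivatives $s_-\ne s_+$ at a point of a line. Adding $g^k\in C^2$ preserves this property. So does taking the modulus. Indeed, if $f\ne0$ at the point, then $|f|=\pm f$ nearby. If $f=0$ there, the one-sided derivatives of $|f|$ are $-|s_-|$ and $|s_+|$, and these agree only if $s_-=s_+=0$. ∎

**Lemma 2.3.** *If $\|b-b'\|\le\delta$, then $\|u^k(b)-u^k(b')\|$ and $\|x^k(b)-x^k(b')\|$ are at most $C\delta\sqrt k$. This also holds for the unconstrained iteration, $\theta=0$.*

*Proof.* The multipliers $r_j$ of $R$ satisfy $|r_j|^2\le C(1-\mu_j^2)$ by (2.2). The Cauchy–Schwarz inequality gives

$$|\mu_js+r_jt|^2\le|s|^2+\frac{|r_j|^2}{1-\mu_j^2}|t|^2\qquad(s,t\in\mathbf C).$$

Summing over the frequencies, we obtain

$$\|v^{k+1}(b)-v^{k+1}(b')\|^2\le\|u^k(b)-u^k(b')\|^2+C\delta^2.$$

The pointwise maps $v\mapsto u$ and $v\mapsto x$ are nonexpansive, and the assertion follows by induction. ∎

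For noisy data we use the two quantities

$$\mathcal E_{\rm best}(\delta)=\sup_{\|b-Ax^*\|\le\delta}\ \inf_k\|x^k(b)-x^*\|,\qquad \mathcal E_{\rm prior}(\delta)=\inf_k\ \sup_{\|b-Ax^*\|\le\delta}\|x^k(b)-x^*\|.$$

The first is a lower bound for the worst-case error of every stopping rule, even one which knows $x^*$. The second corresponds to a stopping index chosen before the data are seen. Clearly $\mathcal E_{\rm best}\le\mathcal E_{\rm prior}$.

## 3. Lower Bounds

Define the *saturation rates* by

$$\begin{aligned}\rho(k)&=k^{-3/(4p)},&\sigma(\delta)&=\delta^{3/(2p+3)}&&\text{in case (F)},\\ \rho(k)&=(\log k)^{-3/(2\gamma)},&\sigma(\delta)&=(\log(1/\delta))^{-3/(2\gamma)}&&\text{in case (S)}.\end{aligned} \tag{3.1}$$

All orders refer to $k\to\infty$ and $\delta\to0$. We first compute the error when the constraint acts in finitely many steps, and then construct an image for which it acts exactly once.

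### 3.1. Finitely many active steps

**Proposition 3.1.** *Let $x^*\in C^2$ be strictly positive, and suppose that Mod or PG satisfies $v^k\ge0$ for all $k>K$. Then*

$$\|x^k-x^*\|=O(\rho(k)),\qquad\mathcal E_{\rm prior}(\delta)=O(\sigma(\delta)). \tag{3.2}$$

*If in addition $u^K$ has a crease, then*

$$\|x^k-x^*\|\asymp\rho(k),\qquad\mathcal E_{\rm best}(\delta)\asymp\mathcal E_{\rm prior}(\delta)\asymp\sigma(\delta). \tag{3.3}$$

*Proof.* We have $e^K\in X$ and $x^{K+l}-x^*=e^{K+l}=T^le^K$ for $l\ge1$.

*Upper bounds.* By (2.2), $\mu_j^{2l}\le\exp(-cl\varphi(|j|)^2)$. In case (F), put $n=l^{1/(2p)}$. Then $\mu_j^{2l}\le C(1+|j|)^4/n^4$, and Lemma 2.1 gives

$$\|T^le^K\|^2\le Cn^{-4}\sum_{|j|\le n}(1+|j|)^4|\widehat{e^K}(j)|^2+E_n(e^K)^2\le Cn^{-3}.$$

In case (S), choose $n$ with $\varphi(n)^2=l^{-1/2}$. Then $\|T^le^K\|^2\le Ce^{-c\sqrt l}+Cn^{-3}$. This proves the first part of (3.2).

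By Lemma 2.3, the error with noise is at most $C\rho(k)+C\delta\sqrt k$. The second part follows with $k=\lceil\delta^{-4p/(2p+3)}\rceil$ in case (F) and $k=\lceil1/\delta\rceil$ in case (S).

*Lower bound for exact data.* If $u^K$ has a crease, so does $e^K$, and $E_n(e^K)\asymp n^{-3/2}$ by Lemma 2.1. For large $n$, (2.2) gives $\mu_j^l\ge c$ whenever $|j|>n$ and $l\varphi(n)^2\le1$. Hence

$$E_n(T^le^K)\ge cn^{-3/2}\qquad\text{if }l\varphi(n)^2\le1. \tag{3.4}$$

The least admissible $n$ gives $\|x^k-x^*\|\ge c\rho(k)$.

*Lower bound for noisy data.* Let $m=\min x^*$. By dominated convergence, $\|T^le^K\|_W\to0$. Since $T^le^K-e^K\in C^2$, we may increase $K$, keeping the crease, so that $\|e^K\|_W\le m/2$.

For a constant $M$ to be fixed and a large integer $n$, set

$$y(t)=Mn^{-3/2}\cos(nt_1),\qquad b=A(x^*+y),\qquad w=u^K(b)-u^K.$$

The noise has norm at most $C_1M\varphi(n)n^{-3/2}$. Therefore $\|w\|=o(n^{-3/2})$ by Lemma 2.3. For $k<K$, the corrections $g^k(b)=(I-T)(x^*+y-u^k(b))$ are bounded in $C^2$ uniformly in $n$. Thus $w$ is bounded in $X$, and $\|w\|_W\to0$ by Lemma 2.1(ii).

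For large $n$ we now have $\|e^K\|_W+\|w\|_W+2\|y\|_W<m$. Induction on $l\ge1$ shows that $v^{K+l}(b)>0$ and

$$x^{K+l}(b)-x^*=T^l(e^K+w)+(I-T^l)y. \tag{3.5}$$

There are three ranges of stopping indices.

- If $l\varphi(n)^2\le1$, then (3.4) and $E_n(y)=0$ show that (3.5) has norm at least $cn^{-3/2}-\|w\|$.
- If $l\varphi(n)^2>1$, let $j$ be $n$ times the first unit vector. Then $1-\mu_j^l\ge c_1>0$, so the $j$th Fourier coefficient of (3.5) has modulus at least
$$\tfrac12c_1Mn^{-3/2}-E_{n-1}(e^K)-\|w\|.$$
We fix $M$ so that this exceeds $n^{-3/2}$ for all large $n$.
- If $k\le K$, then $x^k\ne x^*$, since otherwise $u^k=x^*$ and $e^K=0$. By Lemma 2.3, these finitely many errors stay bounded away from zero as $n\to\infty$.

Consequently $\inf_k\|x^k(b)-x^*\|\ge cn^{-3/2}$. Taking the least $n$ with $C_1M\varphi(n)n^{-3/2}\le\delta$ gives $\mathcal E_{\rm best}(\delta)\ge c\sigma(\delta)$. ∎

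### 3.2. Construction of the image

**Theorem 3.2.** *Let $A$ satisfy (2.1), and consider Mod or PG with any fixed admissible parameter. There is a strictly positive trigonometric polynomial $x^*$ for which exactly one iterate $v^K$ takes negative values, and $v^K$ has a regular zero. The exact orders (3.3) hold for this image and for every image in a $C^2$ neighborhood of it.*

*Proof.* The unconstrained iterates for an image $f$ are $(I-T^k)f$. For $k\ge1$ define

$$S_k=\frac{I-T^k}{1-\mu_0^k},\qquad s_k(j)=\frac{1-\mu_j^k}{1-\mu_0^k}.$$

The multipliers $s_k(j)$ are positive and uniformly bounded. Moreover, $S_k$ preserves constants, and $s_k(j)\to1$ geometrically for fixed $j$.

*Step 1: some $S_k$ does not preserve nonnegativity.* The polynomial

$$h_k(t)=k^2(1-\cos t_1)-(1-\cos kt_1)$$

is nonnegative and vanishes at $0$. With $\iota$ the first unit vector,

$$S_kh_k(0)=k^2\big(1-s_k(\iota)\big)-1+s_k(k\iota).$$

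The first term tends to zero, and $s_k(k\iota)\le Ck\varphi(k)^2\to0$. Hence $S_kh_k(0)<0$ for some $k$. Fix $f_0=h_k$ for such a $k$.

*Step 2: isolation of one index.* Put

$$F_k(f)=\max_t\big(-S_kf(t)\big),\qquad F(f)=\sup_{k\ge1}F_k(f).$$

Then $F(f_0)>0$, while $F_k(f_0)\to0$. The supremum is therefore attained on a finite set $\mathcal K$, and $\sup_{k\notin\mathcal K}F_k(f_0)<F(f_0)$.

As functions of $\mu_j$, the $s_k(j)$ are polynomials of different degrees, and $\mu_j$ takes infinitely many values. Thus we may choose $N$ so that the vectors $(s_k(j))_{|j|\le N}$, $k\in\mathcal K$, are pairwise different, and so that $f_0$ belongs to the space $\Pi_N$ of trigonometric polynomials with frequencies $|j|\le N$.

The function $F$ is finite and convex on $\Pi_N$, so it is differentiable at points $f$ arbitrarily close to $f_0$. The $F_k$ are uniformly Lipschitz on $\Pi_N$. Hence we can choose such an $f$ with $\sup_{k\notin\mathcal K}F_k(f)<F(f)$.

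If $(k,t)$ attains $F(f)$, the functional $h\mapsto-S_kh(t)$ is a subgradient of $F$ at $f$, and so equals the derivative. The moduli of its values on the Fourier basis are the numbers $s_k(j)$, which determine $k\in\mathcal K$. Therefore the maximizing index $K$ is unique, and

$$\max(-f)=\lim_kF_k(f)\le\sup_{k\ne K}F_k(f)<F(f). \tag{3.6}$$

*Step 3: choice of the background level.* Set $x^*=f+F(f)-\varepsilon$. By (3.6), there is $c_0>0$ such that, for all small $\varepsilon>0$,

$$x^*\ge c_0,\qquad(I-T^k)x^*\ge c_0\ \ (k\ge1,\ k\ne K),\qquad\min S_Kx^*=-\varepsilon.$$

Thus $v^k=(I-T^k)x^*$ for $k\le K$. As $\varepsilon\to0$, the function $\xi^K$ is bounded in $X$ and tends to zero in $L^2$. By Lemma 2.1(ii), $\|\xi^K\|_W<c_0/2$ for small $\varepsilon$. Induction then gives

$$v^k=(I-T^k)x^*+T^{k-K}\xi^K\ge c_0/2\qquad(k>K).$$

The function $S_Kx^*$ has positive mean and negative minimum, so it has a zero. Changing $\varepsilon$ shifts it by a constant. By Sard's theorem, its zeros are regular for almost every $\varepsilon$. Fix such a small $\varepsilon$. Lemma 2.2 and Proposition 3.1 give (3.3).

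Finally, a small $C^2$ perturbation of $x^*$ is small in $\|\cdot\|_W$, so it changes $(I-T^k)x^*$ little, uniformly in $k$. It changes $v^K$ little in $C^2$, which preserves a regular zero. By Lemma 2.1 it also changes $\xi^K$ little in $\|\cdot\|_W$. Hence the same argument applies. ∎

## 4. Convergence Analysis

We now show that the rates (3.1) are attained for whole classes of images. The difficulty is that Lemma 2.1(i) allows the norm in $X$ to double at each active step, so the number of these steps has to be controlled.

**Lemma 4.1.** *For Mod or PG and any nonnegative $x^*\in L^2$,*

$$\|e^{k+1}\|^2+c\|Ae^k\|^2+2\langle\xi^{k+1},x^*\rangle\le\|e^k\|^2. \tag{4.1}$$

*If $x^*\in C^2$, then also*

$$\|\nabla e^{k+1}\|^2+c\|A\nabla e^k\|^2\le\|\nabla e^k\|^2+2\langle\xi^{k+1},\Delta x^*\rangle. \tag{4.2}$$

*Proof.* Omit the index $k+1$. We have $u=v+\xi$, $|u|\le|v|$, and $|\nabla u|\le|\nabla v|$ almost everywhere. Expanding the squares gives

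$$\|u-x^*\|^2\le\|v-x^*\|^2-2\langle\xi,x^*\rangle,$$

$$\|\nabla(u-x^*)\|^2\le\|\nabla(v-x^*)\|^2+2\langle\xi,\Delta x^*\rangle.$$

Here $v-x^*=Te^k$. The operator $T$ commutes with differentiation, and $\|Tf\|^2\le\|f\|^2-c\|Af\|^2$ by (2.2). ∎

In particular, $\|e^k\|$ is nonincreasing. In case (F) we write $n_k=k^{1/(2p)}$, so that $\rho(k)=n_k^{-3/2}$.

### 4.1. Strictly positive images

**Theorem 4.2.** *Assume case (F) with $d\le2$, or case (S) with $d=1$. Let $x^*\in C^2$ be strictly positive. Then, for Mod and PG, $v^k>0$ for all sufficiently large $k$, and the upper bounds (3.2) hold. For Mod, the exact orders (3.3) hold whenever some iterate $z^k$ has a regular zero.*

*Proof.* Since $\min x^*>0$, summation of (4.1) gives

$$\sum_{l>k}\|\xi^l\|_{L^1}\le C\|e^k\|^2. \tag{4.3}$$

The last terms in (4.2) are therefore absolutely summable, and

$$\sup_k\|e^k\|_{H^1}<\infty,\qquad\sum_k\|Ae^k\|_{H^1}^2<\infty. \tag{4.4}$$

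We claim that $\|e^k\|_\infty\to0$. For $d=1$ this follows from (4.4), since $H^1$ embeds compactly in the continuous functions and $A$ is injective.

Let $d=2$ and assume (F). Hölder's inequality for the Fourier coefficients gives

$$\|e^k\|\le\|e^k\|_{H^{1-p}}^{1/p}\|e^k\|_{H^1}^{1-1/p}.$$

Since $\|e^k\|_{H^{1-p}}\asymp\|Ae^k\|_{H^1}$, (4.4) implies $\sum_k\|e^k\|^{2p}<\infty$. By monotonicity,

$$\|e^k\|=o(1/n_k). \tag{4.5}$$

Next we bound the Lipschitz constant. For $l\ge k$, (2.3) gives

$$g^l=-(I-T)\Big(T^{l-k}e^k+\sum_{i=k+1}^lT^{l-i}\xi^i\Big).$$

By (2.2), $(1-\mu_j)\sum_{s=0}^{k-1}|\mu_j|^s\le C\min\{1,k\varphi(|j|)^2\}$. Together with (4.3), this yields

$$\sum_{l=k}^{2k-1}|\widehat{g^l}(j)|\le C\min\Big\{1,\Big(\frac{n_k}{1+|j|}\Big)^{2p}\Big\}\Big(|\widehat{e^k}(j)|+\|e^k\|^2\Big).$$

Multiply by $|j|$ and sum over $j\in\mathbf Z^2$. Using the Cauchy–Schwarz inequality for the first term, and $2p>3$, we obtain

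$$\sum_{l=k}^{2k-1}\|\nabla g^l\|_\infty\le C\big(n_k^2\|e^k\|+n_k^3\|e^k\|^2\big)\le Cn_k.$$

Since $\|\nabla u^{l+1}\|_\infty\le\|\nabla u^l\|_\infty+\|\nabla g^l\|_\infty$, summation over dyadic blocks of indices gives $\|\nabla e^k\|_\infty\le Cn_k$.

Fix $\varepsilon>0$. If $|e^k|\ge\varepsilon$ at some point, then $|e^k|\ge\varepsilon/2$ on a disc of radius $c\varepsilon/n_k$, and so $\|e^k\|\ge c\varepsilon^2/n_k$. By (4.5) this is impossible for large $k$, which proves the claim.

Now $\|g^k\|_\infty\le C\|e^k\|\to0$, so $v^{k+1}=x^*+e^k+g^k$ converges uniformly to $x^*$ and is eventually positive. The remaining assertions follow from Proposition 3.1 and Lemma 2.2. ∎

### 4.2. General nonnegative images

If $x^*$ has zeros, the constraint may act infinitely often, and new creases could conceivably compensate for old ones. For Mod, this cannot improve the rate.

**Theorem 4.3.** *Assume case (F), and let $x^*\in L^2$ be nonnegative. Suppose that some iterate $z^{k_0}$ of Mod has a regular zero $t_0$, and that $x^*$ is positive and $C^1$ near $t_0$. Then*

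$$\limsup_{k\to\infty}k^{3/(4p)}\|x^k-x^*\|>0.$$

*Proof.* Suppose, on the contrary, that $\|x^k-x^*\|=o(n_k^{-3/2})$.

*Step 1: the same estimate holds for $e^k$.* Put $w^k=\max(-v^k,0)$. Then

$$e^k=x^k-x^*+w^k,\qquad x^{k+1}-x^*-w^{k+1}=Te^k.$$

Taking mean values gives $\|w^{k+1}\|_{L^1}\le|\mu_0|\,\|w^k\|_{L^1}+o(n_k^{-3/2})$. Since $|\mu_0|<1$, it follows that $\|e^k\|_{L^1}=o(n_k^{-3/2})$. Also $w^{k+1}\le|g^k|\le C\|e^k\|_{L^1}$, because $u^k\ge0$. Hence

$$\|e^k\|=o(n_k^{-3/2}). \tag{4.6}$$

*Step 2: the series $\sum_lg^l$ converges uniformly near $t_0$.* Choose a smooth $\chi$ with $0\le\chi\le Cx^*$ which equals one on a neighborhood $U$ of $t_0$. We take $U$ so small that $x^*$ is $C^1$ on $U$ and $x^*\ge m>0$ there.

For $k\le r\le s\le2k$, let $G=\sum_{l=r}^{s-1}g^l$. Since $\|g^l\|_{H^p}\le C\|Ae^l\|$, (4.1) and the Cauchy–Schwarz inequality give

$$\|G\|_{H^p}\le C\sqrt k\,\|e^k\|=Cn_k^p\|e^k\|. \tag{4.7}$$

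The same bound holds for $\chi G$. On the other hand,

$$\chi G=\chi(e^s-e^r)-\sum_{l=r+1}^s\chi\xi^l.$$

By (4.1), the first term has $L^2$ norm at most $C\|e^k\|$, and the sum has $L^1$ norm at most $C\|e^k\|^2$. We use this decomposition for the frequencies $|j|\le n_k$, and (4.7) for the others. This gives

$$\|\chi G\|_W\le C\big(n_k\|e^k\|+n_k^2\|e^k\|^2\big)\le Cn_k^{-1/2}.$$

These bounds are summable over dyadic blocks. Hence there is $K>k_0$ such that

$$\Big|\sum_{l=r}^{s-1}g^l\Big|\le\frac m4\quad\text{on }U,\qquad K-1\le r\le s. \tag{4.8}$$

*Step 3: the constraint is inactive on $U$ from step $K$ on.* Otherwise, by continuity, $v^r<0$ on a nonempty open set $V\subset U$ for some $r\ge K$. For $t\in V$ and $s\ge r$, let $r'\le s$ be the last index with $v^{r'}(t)<0$. Then $u^{r'}(t)\le|g^{r'-1}(t)|$, and (4.8) gives

$$u^s(t)=u^{r'}(t)+\sum_{l=r'}^{s-1}g^l(t)\le\frac m2.$$

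Thus $|e^s|\ge m/2$ on $V$ for all $s\ge r$, contrary to (4.6).

*Step 4: contradiction with the crease.* Let $\psi$ be smooth, supported in $U$ and equal to one near $t_0$. By Step 3,

$$\psi e^K=\psi e^k-\psi\sum_{l=K}^{k-1}g^l.$$

By (4.6), (4.7) and $p>3/2$, dyadic summation shows that the last term has $H^p$ norm $o(n_k^{p-3/2})$. Therefore $E_{n_k}(\psi e^K)=o(n_k^{-3/2})$. Since $n_{k+1}/n_k\to1$, we get $E_n(\psi e^K)=o(n^{-3/2})$. But $\psi e^K$ has a crease by Lemma 2.2, and this contradicts Lemma 2.1(iii). ∎

For every blur of type (F) and every $\omega$, the hypothesis is met by some smooth image which vanishes on an open set. Indeed, multiply the image of Theorem 3.2 by a smooth cutoff with values in $[0,1]$, which vanishes on a small ball away from the regular zero and equals one outside a slightly larger ball. The change is small in $L^2$. Hence $v^1,\ldots,v^K$ change little in $C^2$, and a regular zero persists.

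## 5. Comparison with Other Methods

Throughout this section, $x^*$ is the positive trigonometric polynomial of Theorem 3.2.

### 5.1. Unconstrained iteration and Tikhonov regularization

The unconstrained iteration has error $\|T^kx^*\|\le Cq^k$ with $q<1$. By Lemma 2.3, stopping after a suitable multiple of $\log(1/\delta)$ steps gives the error $O(\delta\sqrt{\log(1/\delta)})$. One projection at the end makes the result nonnegative without increasing the error.

Next let $x_\alpha$ minimize $\|Ax-b\|^2+\alpha\|x\|^2$ over $x\ge0$, as in [14, (5.3)]. We recall the short argument for its rate; compare [11]. Write $x^*=A^*Ah$ with a trigonometric polynomial $h$. For small $\alpha$, the function $\tilde x=x^*-\alpha h$ is nonnegative. The unconstrained minimizer $y_\alpha$ satisfies

$$(A^*A+\alpha I)(y_\alpha-\tilde x)=A^*(b-Ax^*)+\alpha^2h.$$

Moreover, $x_\alpha$ is the projection of $y_\alpha$ onto the nonnegative cone in the norm $\|f\|_\alpha^2=\|Af\|^2+\alpha\|f\|^2$. Hence

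$$\|x_\alpha-\tilde x\|_\alpha\le\|y_\alpha-\tilde x\|_\alpha\le\delta+\alpha^{3/2}\|h\|,$$

and so $\|x_\alpha-x^*\|\le\delta/\sqrt\alpha+2\alpha\|h\|$.

Table 1 collects these estimates. On this image, early stopping of the modulus iteration is of strictly worse order than solving the penalized problem used in [14].

**Table 1.** *Worst-case restoration error for the image of Theorem 3.2.*

| Method | Case (F) | Gaussian blur |
|---|---|---|
| Unconstrained iteration, projected once at the end | $O(\delta\sqrt{\log(1/\delta)})$ | $O(\delta\sqrt{\log(1/\delta)})$ |
| Nonnegative Tikhonov solution, $\alpha=\delta^{2/3}$ | $O(\delta^{2/3})$ | $O(\delta^{2/3})$ |
| Mod or PG without penalty, optimally stopped | $\asymp\delta^{3/(2p+3)}$ | $\asymp(\log(1/\delta))^{-3/4}$ |

### 5.2. Discrete problems

Sample $x^*$ on the uniform grid with $(2N+1)^d$ points, and replace $A$ by the discrete periodic convolution with eigenvalues $a_j$, $|j|_\infty\le N$. This matrix has full column rank, so [14, Theorem 3.1] applies. Its columns have equal norms, so the two families of parameter matrices considered in [14] coincide.

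Applying the discrete counterpart of $T$ to the samples of $f$ gives the samples of $Tf$, up to a uniform error of at most $2\sum_{|j|_\infty>N}|\widehat f(j)|$. Since $\|e^k\|_W<\infty$ and all steps are nonexpansive, induction on $k$ shows that the root mean square error of the discrete iteration with exact data tends to $\|x^k-x^*\|$ as $N\to\infty$. Consequently, any error estimate for this image which is independent of the grid is at least $c\rho(k)$.

## 6. Concluding Remarks

We determined how far smoothness can replace conditioning in the convergence theory of the modulus iteration for periodic deblurring, with a fixed parameter and initial function zero. For blurs of order $p>3/2$ in one or two dimensions, the rates $k^{-3/(4p)}$ and $\delta^{3/(2p+3)}$ hold for all strictly positive $C^2$ images, and they cannot be improved even for trigonometric polynomials. For Gaussian blur, a single active step can turn geometric convergence into logarithmic convergence. The projected Landweber method has the same limits.

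The constants in our estimates depend on the image. We have not proved matching upper bounds for images with zeros, or for all positive images under a severely ill-posed blur in two dimensions. Parameters which vary with $k$ or $\delta$ are also not covered.

## Appendix A. Proof of Lemma 2.1

(i) Let $f$ be smooth and $f_\varepsilon=(f^2+\varepsilon^2)^{1/2}$. The chain rule gives $\Delta f_\varepsilon\ge-|\Delta f|$. Since $\Delta f_\varepsilon$ has mean zero, $\|\Delta f_\varepsilon\|_{L^1}\le2\|\Delta f\|_{L^1}$. Let $\varepsilon\to0$, and treat a general $f\in X$ by mollification. Lower semicontinuity of the total variation gives $\|\Delta|f|\|_M\le2\|\Delta f\|_M$. The other two terms of the norm do not increase.

(ii) For $f_h=f(\cdot+h)-f$, integration by parts gives

$$\|\nabla f_h\|^2\le\|f_h\|_\infty\|\Delta f_h\|_M\le2|h|\,\|f\|_X^2.$$

Take for $h$ each unit coordinate vector divided by $n$, and add the inequalities. For $n<|j|\le2n$ we have $\sum_{i=1}^d4\sin^2(j_i/(2n))\ge c$. Parseval's identity therefore yields

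$$\sum_{n<|j|\le2n}|\widehat f(j)|^2\le Cn^{-3}\|f\|_X^2.$$

Summation over dyadic shells proves the bound for $E_n(f)$. Since $d\le2$, the Cauchy–Schwarz inequality on the ball $|j|\le n$ and on each shell gives

$$\|f\|_W\le C\big(n\|f\|+n^{-1/2}\|f\|_X\big).$$

For $f\ne0$, choose $n=(\|f\|_X/\|f\|)^{2/3}\ge1$.

(iii) The shell $r<|j|\le2r$ contributes $O(r)$ to the sum in (2.4), which proves that estimate.

Let $D_hf$ be the centered second difference with step $h$ in the direction occurring in the definition of the crease. Consider a line on which the derivative jumps by $J\ne0$ at a point $s_0$. Along this line,

$$D_hf(s_0+s)=J(h-|s|)+o(h)\quad\text{uniformly for }|s|\le h.$$

Hence $h^{-3}$ times the integral of $|D_hf|^2$ over the line has a positive lower limit as $h\to0$. By Fatou's lemma, $\|D_hf\|^2\ge ch^3$ for all small $h$.

The multiplier of $D_h$ has modulus at most $\min\{h^2|j|^2,4\}$. Thus (2.4) gives

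$$ch^3\le Ch^4n+16E_n(f)^2.$$

Taking $h=\varepsilon/n$ with a sufficiently small fixed $\varepsilon>0$, we obtain $E_n(f)^2\ge c'n^{-3}$. ∎
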